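# Countable Representation of Conditional Risk Mappings

Claude

*Autonomous unpublished manuscript*

We consider conditional convex risk mappings on the space of measurable functions bounded by multiples of a given weight, assuming that this space is separable in its pairing with measures. We prove that such a mapping is, at every point, the supremum of a sequence of penalized conditional expectations given by measurable kernels if and only if it is lower semicontinuous and preserves joint measurability in a parameter. On standard Borel spaces measurability refers to the conditioning sigma algebra, and in general to its universal completion. No reference measure, compactness, continuity, or positive homogeneity is assumed. For these spaces the result corrects and extends a theorem of Ruszczyński and Shapiro.

*Key words*: risk; conditional expectation; conjugate duality; measurable selection; dominating kernel

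*MSC2020 subject classification*: Primary: 91G70, 90C15; secondary: 28B20, 03E15

**1. Introduction.** The axiomatic theory of risk of Artzner et al. [1] and Föllmer and Schied [9] expresses a convex risk function as a worst case of penalized expectations. Ruszczyński and Shapiro [16] developed a conditional version, in which a mapping $\rho$ takes $\mathcal F_2$-measurable costs to $\mathcal F_1$-measurable ones, for sigma algebras $\mathcal F_1\subset\mathcal F_2$ on a set $\Omega$. Their axioms hold at every $\omega\in\Omega$ and involve no reference probability. Their Theorem 4.1 asserts that a positively homogeneous, lower semicontinuous mapping on a separable space is a supremum of countably many conditional expectations. With penalties allowed, the representation in question is

$$[\rho(X)](\omega)=\sup_{i\in\mathbb N}\Big\{\int_\Omega X\,d\mu^i_\omega-\gamma^i(\omega)\Big\}\quad\text{for all }X\text{ and }\omega,\tag{1.1}$$

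where the $\mu^i$ are conditional probability kernels.

The theorem fails in this generality. The proof of [16, Lemma 4.1] extends an inequality from a dense set by lower semicontinuity, where upper semicontinuity would be needed, and Example 6.1 below contradicts the conclusion. The step is legitimate in separable Banach spaces, but there $\mathcal F_1$ must be generated by a countable partition (Remark 2.2). This leaves the question of when (1.1) holds for continuously distributed information.

Later representation results use additional structure. Detlefsen and Scandolo [8] fix a reference probability and obtain an essential supremum. Kosmala et al. [13] obtain suprema over kernels for Markov risk mappings, given a reference chain and a continuity assumption. Bion-Nadal and Kervarec [3] obtain countable suprema for unconditional risk functions on a Banach space generated by continuous functions. The closest pointwise result is that of Bartl [2, Theorem 2.6], for upper semianalytic functions on Polish spaces. It assumes continuity from below, and continuity from above along continuous functions, so that the penalty has compact level sets. Its supremum is in general uncountable, and it does not decide when (1.1) holds. Borel selection of affine bounds was recently studied, in finite dimensions, by Clerico [5].

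Our aim is a necessary and sufficient condition for (1.1). We work with the measurable functions bounded by multiples of a weight, and keep the separability assumption of [16]. We show that (1.1) holds exactly when $\rho$ is lower semicontinuous and the risk of a cost that depends measurably on a parameter is jointly measurable in the parameter and $\omega$. On standard Borel spaces both this condition and the kernels are $\mathcal F_1$-measurable. In general both refer to the universal completion of $\mathcal F_1$. Moreover, one sequence of kernels approximates, in weighted total variation, every measure of finite penalty at every $\omega$, together with its penalty.

The difficulty is that a lower semicontinuous function is not determined by its values on a dense set. We therefore derive a dominating kernel from the axioms, and then select measures in the norm topology. This uses several classical ideas. The link between disjoint families of nonnull compact sets and dominating measures comes from the theory of thin sets; see Dellacherie [6], Mokobodzki [14], Dellacherie et al. [7], and Kechris et al. [12]. Projections of Borel sets were used to exhibit loss of Borel measurability in nondominated models by Nutz and van Handel [15, §5] and Bartl [2, Remark 2.14]. Our kernel is built by the method of the Burgess–Hillard covering theorem (Kechris [11, Theorem 35.43]). The selection step follows the theory of normal integrands (Castaing and Valadier [4], Hess [10]).

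In §2 we state the axioms. Section 3 treats measurable families of convex functionals. The main result, Theorem 4.1, is proved in §4 and applied to compositions in §5. The examples of §6 show that none of its assumptions can be omitted.

**2. Axioms and spaces.** Let $\mathcal F_1\subset\mathcal F_2$ be sigma algebras on $\Omega$, and let $w:\Omega\to[1,\infty)$ be $\mathcal F_2$-measurable. Let $\mathcal X_2$ be the space of $\mathcal F_2$-measurable functions $X$ with $X/w$ bounded, and $\mathcal X_1$ its subspace of $\mathcal F_1$-measurable functions. The choice $w=1$ gives the bounded measurable functions.

We pair $\mathcal X_2$ with the space $\mathcal Y_2$ of signed measures on $\mathcal F_2$ satisfying $\|\mu\|_w:=\int w\,d|\mu|<\infty$, through $\langle\mu,X\rangle:=\int X\,d\mu$. The space $\mathcal X_2$ carries any locally convex topology compatible with this pairing. Separability, and lower semicontinuity of convex functions, do not depend on the choice. If $\mathcal F_2$ is countably generated, then $\mathcal X_2$ is separable, because the indicators of a countable generating algebra separate $\mathcal Y_2$.

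**Definition 2.1** ([16]). A *conditional risk mapping* is a mapping $\rho:\mathcal X_2\to\mathcal X_1$ satisfying, pointwise on $\Omega$:

- (A1) $\rho(tX+(1-t)X')\le t\rho(X)+(1-t)\rho(X')$ for $t\in[0,1]$;
- (A2) $\rho(X)\le\rho(X')$ whenever $X\le X'$;
- (A3) $\rho(X+Y)=\rho(X)+Y$ for $Y\in\mathcal X_1$.

Put $\rho_\omega(X):=[\rho(X)](\omega)$ and

$$\rho^*_\omega(\mu):=\sup_{X\in\mathcal X_2}\{\langle\mu,X\rangle-\rho_\omega(X)\},\qquad \mathcal A(\omega):=\{\mu\in\mathcal Y_2:\rho^*_\omega(\mu)<\infty\}.$$

The mapping $\rho$ is *lower semicontinuous* if every $\rho_\omega$ is. In that case, by [16, Theorem 3.1] and its proof,

$$\rho_\omega(X)=\sup_{\mu\in\mathcal A(\omega)}\{\langle\mu,X\rangle-\rho^*_\omega(\mu)\},\tag{2.1}$$

and each $\mu\in\mathcal A(\omega)$ is a probability measure with

$$\mu(B)=\mathbb 1_B(\omega),\quad B\in\mathcal F_1.\tag{2.2}$$

We treat two settings together. Each specifies a sigma algebra $\mathcal G$.

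- **(S)** $\mathcal F_2$ is *standard*, that is, generated by a function $\xi:\Omega\to[0,1]$ with Borel range, and $\mathcal G:=\mathcal F_1$.
- **(U)** $\mathcal X_2$ is separable, and $\mathcal G$ is the universal completion of $\mathcal F_1$.

Setting (S) includes the Borel sigma algebra of any Polish space, with an arbitrary sigma subalgebra $\mathcal F_1$. We add one axiom.

(A4) *Joint measurability.* If $Z$ is a standard Borel space and $f:Z\times\Omega\to\mathbb R$ is $\mathcal B(Z)\otimes\mathcal F_2$-measurable with $f/w$ bounded, then $(z,\omega)\mapsto\rho_\omega(f(z,\cdot))$ is $\mathcal B(Z)\otimes\mathcal G$-measurable.

When $z$ is a decision, (A4) says that cost-to-go functions such as [16, (7.12)] are jointly measurable.

A *conditional kernel* is a family of probability measures $\mu_\omega\in\mathcal Y_2$, $\omega\in\Omega$, such that $\mu_\omega$ satisfies (2.2) and $\omega\mapsto\langle\mu_\omega,X\rangle$ is $\mathcal G$-measurable for each $X\in\mathcal X_2$.

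**Remark 2.1.** Axiom (A4) holds if $\rho_\omega(X_n)\to\rho_\omega(X)$ whenever $X_n\to X$ pointwise and $|X_n|\le cw$ for a constant $c$. Indeed, it holds when $f/w$ is a finite combination of indicators of rectangles, and a monotone class argument applies. This continuity is not necessary. For $w=1$, the essential supremum with respect to an $\mathcal F_1$-measurable conditional kernel $\mu$ equals $\sup_n n^{-1}\log\langle\mu_\omega,e^{nX}\rangle$, and so satisfies (A4).

**Remark 2.2.** Suppose instead that $\mathcal X_2$ is a separable Banach space containing the indicators of $\mathcal F_1$, paired with its dual as in [16], and that $\rho$ is lower semicontinuous. Choose $\mu_\omega\in\mathcal A(\omega)$ and let $\Omega_n:=\{\omega:\|\mu_\omega\|\le n\}$. If $B,B'\in\mathcal F_1$ differ on $\Omega_n$, then $\|\mathbb 1_B-\mathbb 1_{B'}\|\ge1/n$ by (2.2). The trace of $\mathcal F_1$ on $\Omega_n$ is thus countable, hence finite. So $\mathcal F_1$ is generated by a countable partition.

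**3. Conjugate duality with a parameter.** Let $I:=[0,1]$, with Lebesgue measure $\lambda$. Let $\mathfrak B$ be the space of bounded Borel functions on $I$, and $\mathcal P$ the compact metrizable space of probability measures on $I$. For a compact metrizable space $L$, let $\mathcal K(L)$ be the compact metrizable space of its compact subsets, with $\varnothing$ as an isolated point. We write $\mathcal K:=\mathcal K(I)$.

Throughout this section, $(S,\mathcal S)$ is a measurable space that is either standard Borel or equal to its universal completion. We use the following classical results, in which $L$ is compact metrizable.

- **(F1)** Let $E\in\mathcal S\otimes\mathcal B(L)$. If $S$ is standard Borel and all sections $E_s$ are compact, then $s\mapsto E_s\in\mathcal K(L)$ is Borel, and so is the projection of $E$ on $S$ [11, Theorem 28.8]. If $\mathcal S$ is universally complete, the projection belongs to $\mathcal S$ for every $E$ [4, Theorem III.23].
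- **(F2)** Let $\Gamma$ be a multifunction from any measurable space to the nonempty closed subsets of a Polish space, such that $\{s:\Gamma(s)\cap V\neq\varnothing\}$ is measurable for all open $V$. Then $\Gamma$ has a sequence of measurable selections whose values are dense in every $\Gamma(s)$ [4, Chapter III].
- **(F3)** Let $D:\mathcal K(L)\to\mathcal K(L)$ be Borel and monotone, with $D(H)\subset H$. Define its transfinite iterates $D^\alpha$ by taking intersections at limit ordinals. The set of $H$ such that $D^\alpha(H)=\varnothing$ for some countable $\alpha$ is coanalytic. On each analytic subset of this set, a single countable $\alpha$ suffices ([11, Theorem 34.10] and the boundedness theorem in [11, §35]).

**Definition 3.1.** A functional $\varphi:\mathfrak B\to\mathbb R$ is *admissible* if

$$\varphi(Y)=\sup_{(m,a)\in\Lambda}\{\langle m,Y\rangle-a\}\tag{3.1}$$

for a set $\Lambda$ of pairs of a finite nonnegative Borel measure and a real number. A family $(\varphi_s)_{s\in S}$ of admissible functionals is *measurable* if $(z,s)\mapsto\varphi_s(f(z,\cdot))$ is $\mathcal B(Z)\otimes\mathcal S$-measurable for every standard Borel $Z$ and every bounded Borel $f$ on $Z\times I$.

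We take the conjugate $\varphi^*$ on the finite signed Borel measures. Its domain consists of nonnegative measures, because $\varphi$ is monotone. Formula (3.1) remains true with the pairs $(m,\varphi^*(m))$, $m\in\operatorname{dom}\varphi^*$.

Call a Borel set $B$ *charged* if $\varphi(n\mathbb 1_B)>\varphi(0)$ for some $n\in\mathbb N$. By (3.1) and the inequality $\varphi(n\mathbb 1_B)\ge n\,m(B)-\varphi^*(m)$, this is equivalent to $m(B)>0$ for some $m$ occurring in $\Lambda$, and also to $m(B)>0$ for some $m\in\operatorname{dom}\varphi^*$. Hence countable unions of uncharged sets are uncharged, and every charged set contains a charged compact set.

We begin with a single functional. The set $\Lambda$ need not be measurable in any sense.

**Lemma 3.1.** *Let $\varphi$ be admissible, with representation (3.1), and suppose that the family consisting of $\varphi$ alone is measurable. Then there is a sequence of measures $m_n$ occurring in $\Lambda$ such that every charged set has positive measure under some $m_n$.*

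**Proof.** We first show that every disjoint family of charged compact sets is countable. By measurability, if $B\subset Z\times I$ is Borel, then $\{z:B_z\text{ is charged}\}$ is Borel. In particular the set $\mathcal C$ of charged compact sets is Borel in $\mathcal K$, so it carries a finer Polish topology.

Suppose that $\mathcal D\subset\mathcal C$ is an uncountable disjoint family. After deleting countably many members, we may assume that it has no isolated points in the finer topology. Disjointness is an open relation on $\mathcal K$. We can therefore choose open sets $V_u\subset\mathcal C$ meeting $\mathcal D$, indexed by finite binary words, such that:

- the closures of $V_{u0}$ and $V_{u1}$ lie in $V_u$ and have diameter at most $2^{-|u|}$ in a fixed complete metric;
- every member of $V_{u0}$ is disjoint from every member of $V_{u1}$.

This gives a continuous map $t\mapsto K_t$ from $2^{\mathbb N}$ to $\mathcal C$ with pairwise disjoint values. The union $K^*$ of these sets is compact. The map $\theta:K^*\to2^{\mathbb N}$ equal to $t$ on $K_t$ has a compact graph, so it is continuous. Take a Borel set $E\subset I\times2^{\mathbb N}$ whose projection on $I$ is not Borel, and put

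$$B:=\{(z,x)\in I\times K^*:(z,\theta(x))\in E\}.$$

This set is Borel, and $B_z=\bigcup_{t\in E_z}K_t$ is charged exactly when $E_z\ne\varnothing$. This is a contradiction.

Next, say that a charged compact set $K$ is *controlled* if some $m$ occurring in $\Lambda$ is positive on all charged subsets of $K$. Every charged set $B$ contains a controlled set. To see this, choose $m$ in $\Lambda$ with $m(B)>0$, and take a maximal disjoint family of charged $m$-null compact sets. It is countable, so its union $N$ is Borel and $m$-null. Choose a compact $K\subset B\setminus N$ with $m(K)>0$. By maximality, $K$ has no charged $m$-null subset.

Finally, take a maximal disjoint family of controlled sets. It is countable; denote its members by $K_n$ and their controlling measures by $m_n$. The complement of $\bigcup_nK_n$ is uncharged, by maximality. So if $B$ is charged, some $B\cap K_n$ is charged, and $m_n(B)>0$. If there are no charged sets, any sequence will do. □

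We now choose the dominating measure measurably.

**Lemma 3.2.** *For every measurable family $(\varphi_s)$ there is a measurable map $s\mapsto P_s\in\mathcal P$ such that $m\ll P_s$ for all $s\in S$ and all $m\in\operatorname{dom}\varphi_s^*$.*

**Proof.** Let $\mathcal C_s$ be the set of compact sets charged for $\varphi_s$. By inner regularity, it suffices to obtain $P_s(K)>0$ for all $K\in\mathcal C_s$.

The set $\{(s,K):K\in\mathcal C_s\}$ is product measurable. Hence there are a measurable $\pi:S\to I$ and a Borel set $C\subset I\times\mathcal K$ with $\mathcal C_s=C_{\pi(s)}$. If $S$ is standard Borel, we take $\pi$ injective, so that $\pi(S)$ is Borel. Put $L:=I\times\mathcal K\times2^{\mathbb N}$. Being analytic, $C$ is the projection of a $G_\delta$ set $G=L\setminus\bigcup_nF_n$, with each $F_n$ closed.

*Step 1: families with a common lower bound.* The function $(Q,K)\mapsto Q(K)$ is upper semicontinuous on $\mathcal P\times\mathcal K$. Therefore the sets

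$$E_k:=\{(\mathcal H,Q)\in\mathcal K(\mathcal K)\times\mathcal P:\ Q(K)\ge1/k\text{ for all }K\in\mathcal H\}$$

are compact. Let $\mathfrak F$ be the union of their projections on $\mathcal K(\mathcal K)$. It is $\sigma$-compact and stable under passing to compact subsets. Applying (F2) on each projection, we get a Borel map $\mathcal H\mapsto Q[\mathcal H]\in\mathcal P$ with $Q[\mathcal H](K)>0$ whenever $K\in\mathcal H\in\mathfrak F$. Outside $\mathfrak F$ we set $Q[\mathcal H]:=\lambda$.

*Step 2: a derivative.* Let $p:L\to\mathcal K$ be the projection. Call $H\in\mathcal K(L)$ *small* if $p(H)\in\mathfrak F$ or if $H\subset F_n$ for some $n$. The small sets form a Borel family, stable under passing to compact subsets. For a countable base $(V_j)$ of $L$, define

$$D(H):=H\setminus\bigcup\{V_j:\ H\cap\overline{V_j}\text{ is small}\}.$$

The map $D$ is monotone. By (F1), the maps $H\mapsto H\cap\overline{V_j}$, the map $D$, and all its countable iterates are Borel. For $r\in I$ and countable $\alpha$, put

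$$H_r^\alpha:=D^\alpha(\{r\}\times\mathcal K\times2^{\mathbb N}),\qquad T_\alpha:=\{r:H^\alpha_r=\varnothing\},\qquad T:=\bigcup_\alpha T_\alpha.$$

Each $T_\alpha$ is Borel. By (F3), $T$ is coanalytic and every Borel subset of $T$ lies in some $T_\alpha$.

We claim that $\pi(S)\subset T$. Let $r=\pi(s)$. Lemma 3.1 gives $Q\in\mathcal P$ positive on all members of $C_r$. Thus $H_r^0$ is covered by the countably many small sets $F_n$ and $I\times\{K:Q(K)\ge1/k\}\times2^{\mathbb N}$. If $H\subset H_r^0$ is compact and nonempty, Baire's theorem gives $j$ such that $H\cap V_j\neq\varnothing$ and $H\cap\overline{V_j}$ lies in one of these sets. Hence $D(H)\ne H$. The decreasing sequence $(H_r^\alpha)$ stabilizes at a countable ordinal, so it reaches $\varnothing$.

*Step 3: the kernel.* For each countable $\alpha\ge1$, fix positive numbers $c^\alpha_{\beta j}$, for $\beta<\alpha$ and $j\in\mathbb N$, with sum one. Define the Borel map

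$$Q^\alpha_r:=\sum_{\beta<\alpha}\sum_j c^\alpha_{\beta j}\,Q\big[p(H^\beta_r\cap\overline{V_j})\big].$$

Let $r\in T_\alpha$ and $K\in C_r$, and choose $y\in G$ projecting to $(r,K)$. Then $y\in H_r^\beta\setminus H_r^{\beta+1}$ for some $\beta<\alpha$, so $y$ lies in a small set $H^\beta_r\cap\overline{V_j}$. This set is contained in no $F_n$, because $y\in G$. Its projection therefore belongs to $\mathfrak F$ and contains $K$. Consequently $Q_r^\alpha(K)>0$.

For $r\in T$, put $Q_r:=Q_r^\alpha$ with the least $\alpha$ such that $r\in T_\alpha$. For $r\notin T$, put $Q_r:=\lambda$. This map is Borel on every Borel subset of $T$, since only countably many $\alpha$ occur there. As $T$ is universally measurable, the map is also universally measurable on $I$. Hence $P_s:=Q_{\pi(s)}$ is $\mathcal S$-measurable under either assumption on $S$. □

To work in a space that does not depend on $s$, we parametrize the bounded functions modulo null sets. For $P\in\mathcal P$ let $q_P(u):=\inf\{x:P([0,x])\ge u\}$, $0<u<1$. This function is jointly Borel and carries $\lambda$ to $P$. Let $J_n(x)$ be the cell containing $x$ in the $n$th dyadic partition of $I$. For $U\in L^\infty:=L^\infty(\lambda)$ define

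$$R_PU(x):=\limsup_{n\to\infty}\frac{1}{P(J_n(x))}\int_{\{q_P\in J_n(x)\}}U\,d\lambda,$$

with $0/0:=0$. Let $W_k$ be the ball of radius $k$ in $L^\infty$, which is compact and metrizable in the weak* topology. The function $(P,U,x)\mapsto R_PU(x)$ is Borel on $\mathcal P\times W_k\times I$ and bounded by $k$. By martingale convergence, $R_PU$ is a $P$-density of the image of $U\lambda$ under $q_P$. Thus $R_P$ is linear modulo $P$-null sets, and for $h\in L^1(P)$ and $Y\in\mathfrak B$,

$$\int h\,R_PU\,dP=\int(h\circ q_P)\,U\,d\lambda,\qquad R_P(Y\circ q_P)=Y\quad P\text{-a.e.}\tag{3.2}$$

**Proposition 3.1.** *Let $(\varphi_s)$ be a measurable family. There are $m^i_s\in\operatorname{dom}\varphi^*_s$, $i\in\mathbb N$, such that:*

(i) *the functions $s\mapsto\varphi_s^*(m_s^i)$ and $s\mapsto\langle m^i_s,Y\rangle$, $Y\in\mathfrak B$, are measurable;*

(ii) *for every $s$, the pairs $(m^i_s,\varphi^*_s(m_s^i))$ are dense in $\{(m,\varphi_s^*(m)):m\in\operatorname{dom}\varphi_s^*\}$, with the total variation norm on measures.*

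**Proof.** Take $P_s$ from Lemma 3.2, and write $q_s,R_s$ for $q_{P_s},R_{P_s}$. The value $\varphi_s(Y)$ depends only on the $P_s$-class of $Y$. Define

$$\psi_s(U):=\varphi_s(R_sU),\quad U\in L^\infty.$$

Definition 3.1, applied with $Z=\mathcal P\times W_k$, shows that $\psi$ is jointly measurable on each $S\times W_k$. By (3.2), $\psi_s$ is a supremum of weak* continuous affine functions. It is therefore the conjugate of its conjugate $\psi^*_s$ on $L^1:=L^1(\lambda)$, and $\operatorname{epi}\psi^*_s\subset L^1\times\mathbb R$ is nonempty, closed, and convex.

*Step 1: comparison of conjugates.* For $g\in L^1$, let $\Pi_sg$ be the image of $g\lambda$ under $q_s$. The map $\Pi_s$ is a contraction, and $\Pi_sg\ll P_s$.

Suppose that $\psi_s^*(g)<\infty$. For $U\in L^\infty$, the function $V:=U-(R_sU)\circ q_s$ satisfies $\psi_s(tV)=\psi_s(0)$ for all real $t$. This forces $\langle g,V\rangle=0$, that is,

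$$\langle g,U\rangle=\langle\Pi_sg,R_sU\rangle,\quad U\in L^\infty.\tag{3.3}$$

The functions $R_sU$ exhaust the $P_s$-classes in $\mathfrak B$, so (3.3) implies $\psi^*_s(g)=\varphi_s^*(\Pi_sg)$. Conversely, if $m\in\operatorname{dom}\varphi_s^*$, then $g:=(dm/dP_s)\circ q_s$ satisfies $\Pi_sg=m$ and (3.3). Thus $\Pi_s$ maps $\operatorname{dom}\psi_s^*$ onto $\operatorname{dom}\varphi_s^*$ and preserves the value of the conjugate.

*Step 2: measurability of the epigraph.* For $g\in L^1$ and $r\ge0$, put

$$\Delta_s(g,r):=\sup_{U\in L^\infty}\{\langle g,U\rangle-r\|U\|_\infty-\psi_s(U)\}.$$

For every measurable $g:S\to L^1$, the function $s\mapsto\Delta_s(g(s),r)$ is measurable. Indeed, the expression in braces is jointly measurable on $S\times W_k$ and upper semicontinuous in $U$. Its closed upper level sets have compact sections, so (F1) applies.

Fix $g\in L^1$, $r>0$, and $a'<a$. We claim that

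$$\operatorname{epi}\psi_s^*\text{ meets }\{h:\|h-g\|_1<r\}\times(a',a)\iff\Delta_s(g,r')<a\text{ for some rational }r'\in(0,r).\tag{3.4}$$

If $(h,b)$ lies in the intersection, choose a rational $r'$ with $\|h-g\|_1<r'<r$. Then $\Delta_s(g,r')\le\psi_s^*(h)<a$.

If the intersection is empty, the epigraph also misses the open convex set $\{h:\|h-g\|_1<r\}\times(-\infty,a)$. Separation gives $(U,t)\ne(0,0)$, necessarily with $t\ge0$, such that

$$\langle h,U\rangle-tb\le\langle g,U\rangle-r\|U\|_\infty-ta,\quad(h,b)\in\operatorname{epi}\psi_s^*.$$

If $t>0$, scale so that $t=1$. Then $\psi_s(U)\le\langle g,U\rangle-r\|U\|_\infty-a$, and $\Delta_s(g,r')\ge a$ for all $r'<r$. If $t=0$, then $U\neq0$ and

$$\psi_s(kU)\le\psi_s(0)+k\big(\langle g,U\rangle-r\|U\|_\infty\big),\quad k\in\mathbb N.$$

Hence $\Delta_s(g,r')\ge k(r-r')\|U\|_\infty-\psi_s(0)$ for every $k$, so $\Delta_s(g,r')=\infty$. This proves (3.4).

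*Step 3: selection.* Every open subset of $L^1\times\mathbb R$ is a countable union of the product sets in (3.4). By (F2), there are measurable maps $(g_i,a_i)$ whose values are dense in $\operatorname{epi}\psi_s^*$ for every $s$. The function $\psi_s^*(g_i(s))=\Delta_s(g_i(s),0)$ is measurable and at most $a_i(s)$. Since $\psi_s^*$ is lower semicontinuous, the pairs $(g_i(s),\psi_s^*(g_i(s)))$ are dense in its graph over its domain.

Put $m_s^i:=\Pi_sg_i(s)$. The function $\langle m^i_s,Y\rangle=\langle g_i(s),Y\circ q_s\rangle$ is measurable, because $s\mapsto Y\circ q_s$ is bounded and weak* measurable by Fubini's theorem. The remaining assertions follow from Step 1. □

**4. Representation by countably many conditional expectations.** We return to the settings of §2, and first transfer the problem to the unit interval.

In setting (S), let $\xi$ generate $\mathcal F_2$, with Borel range. Then every $X\in\mathcal X_2$ equals $wY(\xi)$ for some $Y\in\mathfrak B$. In setting (U), take a dense sequence $(X_n)$ in $\mathcal X_2$, and an $\mathcal F_2$-measurable $\xi:\Omega\to I$ such that all $X_n/w$ are $\sigma(\xi)$-measurable. For $\mu\in\mathcal Y_2$, define a measure $\hat\mu$ on $I$ by

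$$\langle\hat\mu,Y\rangle:=\langle\mu,wY(\xi)\rangle,\quad Y\in\mathfrak B.$$

In both settings the linear map $\mu\mapsto\hat\mu$ is injective. It follows that, for nonnegative $\mu\in\mathcal Y_2$ and $X\in\mathcal X_2$ with $|X|\le cw$,

$$X=wY(\xi)\quad\mu\text{-a.e., for some }Y\in\mathfrak B\text{ with }|Y|\le c.\tag{4.1}$$

Indeed, let $Y(\xi)$ be the conditional expectation of $X/w$ given $\xi$ under the finite measure $w\mu$. The measure $(X/w-Y(\xi))\mu$ is mapped to zero, so it vanishes. Applying (4.1) to $|\mu|$, we also see that the total variation norm of $\hat\mu$ equals $\|\mu\|_w$.

In the next two lemmas, $\rho$ is a lower semicontinuous conditional risk mapping satisfying (A4), and

$$\varphi_\omega(Y):=\rho_\omega(wY(\xi)),\quad Y\in\mathfrak B.$$

By (2.1), $\varphi_\omega$ is admissible, with $\Lambda=\{(\hat\mu,\rho_\omega^*(\mu)):\mu\in\mathcal A(\omega)\}$. By (A4), these functionals have the joint measurability property of Definition 3.1 with respect to $\mathcal G$.

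**Lemma 4.1.** *For each $\omega$, the set $\mathcal A(\omega)$ is dominated by a nonnegative $\mu_0\in\mathcal Y_2$ with $\|\mu_0\|_w=1$. The map $\mu\mapsto\hat\mu$ is a bijection of $\mathcal A(\omega)$ onto $\operatorname{dom}\varphi_\omega^*$, and $\rho^*_\omega(\mu)=\varphi_\omega^*(\hat\mu)$ on $\mathcal A(\omega)$.*

**Proof.** Lemma 3.1 gives $\mu_n\in\mathcal A(\omega)$ such that, for $\mu_0:=\sum_{n\ge1}2^{-n}\mu_n/\|\mu_n\|_w$, every $m\in\operatorname{dom}\varphi_\omega^*$ has a density $h$ with respect to $\hat\mu_0$. Such an $m$ is the image of $h(\xi)\mu_0\in\mathcal Y_2$.

If $\mu\in\mathcal A(\omega)$, then $\hat\mu\in\operatorname{dom}\varphi_\omega^*$, and injectivity gives $\mu\ll\mu_0$. By (2.1), $\rho_\omega(X)$ therefore depends only on the $\mu_0$-class of $X$. By (4.1), each class contains a function $wY(\xi)$. Hence $\rho^*_\omega(\mu)=\varphi_\omega^*(\hat\mu)$ for all $\mu\in\mathcal Y_2$ with $\mu\ll\mu_0$, and the assertions follow. □

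In setting (S) we identify points that $\mathcal F_2$ does not separate. Then $\Omega$ is a Borel subset of $I$ and $\xi$ is the inclusion. The next lemma will turn $\mathcal F_2$-measurable selections into $\mathcal F_1$-measurable ones.

**Lemma 4.2.** *In setting (S), there is a measurable map $\vartheta:(\Omega,\mathcal F_1)\to(\Omega,\mathcal F_2)$ with $\rho_{\vartheta(\omega)}=\rho_\omega$ for every $\omega$.*

**Proof.** For each $k$, the function $(P,U,\omega)\mapsto\varphi_\omega(R_PU)$ is $\mathcal B(\mathcal P\times W_k)\otimes\mathcal F_1$-measurable. These countably many functions depend on $\omega$ only through a single $\mathcal F_1$-measurable $\pi:\Omega\to I$. Suppose that $\pi(\omega)=\pi(\omega')$, and choose $P\in\mathcal P$ dominating both $\operatorname{dom}\varphi^*_\omega$ and $\operatorname{dom}\varphi^*_{\omega'}$. By (3.2), $\varphi_\omega=\varphi_{\omega'}$, and so $\rho_\omega=\rho_{\omega'}$.

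Give $\Omega$ a Polish topology with Borel sigma algebra $\mathcal F_2$ in which $\pi$ is continuous [11, §13]. The union of the open sets that are null for all $\mu\in\mathcal A(\omega)$ is again such a set, by the Lindelöf property. Its complement $\Gamma(\omega)$ is closed and nonempty. By (2.2), $\Gamma(\omega)\subset\{\pi=\pi(\omega)\}$.

An open set $V$ meets $\Gamma(\omega)$ exactly when $\rho_\omega(n\mathbb 1_V)>\rho_\omega(0)$ for some $n$, and this condition defines a set in $\mathcal F_1$. By (F2), $\Gamma$ has an $\mathcal F_1$-measurable selection $\vartheta$. It satisfies $\pi\circ\vartheta=\pi$. □

We are ready for the main result.

**Theorem 4.1.** *Let $\mathcal X_2$ be the weighted space of §2, assume setting (S) or (U), and let $\rho:\mathcal X_2\to\mathcal X_1$ be a conditional risk mapping. The following are equivalent.*

(a) *$\rho$ is lower semicontinuous and satisfies (A4).*

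(b) *There are conditional kernels $\mu^i$ and $\mathcal G$-measurable functions $\gamma^i:\Omega\to\mathbb R$, $i\in\mathbb N$, such that*

$$\rho_\omega(X)=\sup_{i\in\mathbb N}\{\langle\mu^i_\omega,X\rangle-\gamma^i(\omega)\}\quad\text{for all }X\in\mathcal X_2,\ \omega\in\Omega.\tag{4.2}$$

*If they hold, the sequence can be chosen so that $\gamma^i(\omega)=\rho^*_\omega(\mu^i_\omega)$ and*

$$\inf_{i\in\mathbb N}\big\{\|\mu^i_\omega-\mu\|_w+|\gamma^i(\omega)-\rho^*_\omega(\mu)|\big\}=0\quad\text{for all }\omega\in\Omega,\ \mu\in\mathcal A(\omega).\tag{4.3}$$

*For this choice, $\gamma^i=0$ when $\rho$ is positively homogeneous.*

**Proof.** Assume (b). Then $\rho_\omega$ is a supremum of continuous affine functions. For $f$ as in (A4), each function $(z,\omega)\mapsto\langle\mu_\omega^i,f(z,\cdot)\rangle$ is jointly measurable, by the monotone class theorem. This gives (a).

Assume (a). Apply Proposition 3.1 to $(\varphi_\omega)$, with parameter space $(\Omega,\mathcal F_2)$ in setting (S) and $(\Omega,\mathcal G)$ in setting (U). By Lemma 4.1, there are unique $\mu^i_\omega\in\mathcal A(\omega)$ with $\hat\mu^i_\omega=m^i_\omega$. Put $\gamma^i(\omega):=\rho^*_\omega(\mu^i_\omega)=\varphi_\omega^*(m^i_\omega)$.

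Since $\mu\mapsto\hat\mu$ is an isometry, (4.3) holds. Together with (2.1), it gives (4.2). If $\rho$ is positively homogeneous, then $\rho^*_\omega$ vanishes on its domain, so $\gamma^i=0$. It remains to obtain $\mathcal G$-measurability.

In setting (S), the functions $\gamma^i$ and $\langle\mu^i_\omega,wY(\xi)\rangle=\langle m^i_\omega,Y\rangle$ are $\mathcal F_2$-measurable. Replace $\mu^i_\omega$ and $\gamma^i(\omega)$ by $\mu^i_{\vartheta(\omega)}$ and $\gamma^i(\vartheta(\omega))$, with $\vartheta$ from Lemma 4.2. These are $\mathcal F_1$-measurable. They keep all the other properties, because $\rho_{\vartheta(\omega)}=\rho_\omega$.

In setting (U), the $\gamma^i$ are already $\mathcal G$-measurable. Fix $X\in\mathcal X_2$ with $|X|\le w$. For $z=(P,U)\in Z:=\mathcal P\times W_1$, write $Y_z:=R_PU$. By (A4), the set

$$E:=\{(\omega,z):\ \rho_\omega(n|X-wY_z(\xi)|)=\rho_\omega(0)\text{ for all }n\in\mathbb N\}$$

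belongs to $\mathcal G\otimes\mathcal B(Z)$. By (2.1), $(\omega,z)\in E$ exactly when $X=wY_z(\xi)$ almost everywhere for every $\mu\in\mathcal A(\omega)$. Each section $E_\omega$ is nonempty: apply (4.1) to the measure $\mu_0$ of Lemma 4.1, and then (3.2) with $P=\hat\mu_0$. Hence $\{\omega:\langle\mu_\omega^i,X\rangle>c\}$ is the projection of the measurable set

$$\{(\omega,z)\in E:\ \langle m^i_\omega,Y_z\rangle>c\}.$$

It belongs to $\mathcal G$ by (F1). □

We now obtain the conclusion of [16, Theorem 4.1], with kernels that do not depend on the prescribed marginal.

**Corollary 4.1.** *In the setting of Theorem 4.1, assume (a), and take $\mu^i,\gamma^i$ from (b). For any probability measure $\nu$ on $\mathcal F_1$, extended to $\mathcal G$ by completion, the probability measures $\nu^i(A):=\int\mu^i_\omega(A)\,d\nu(\omega)$, $A\in\mathcal F_2$, agree with $\nu$ on $\mathcal F_1$. The function $\langle\mu^i_\omega,X\rangle$ is a $\mathcal G$-measurable version of $\mathbb E_{\nu^i}[X\mid\mathcal F_1]$, and with these versions*

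$$\rho(X)=\sup_{i\in\mathbb N}\{\mathbb E_{\nu^i}[X\mid\mathcal F_1]-\gamma^i\}\quad\text{everywhere on }\Omega,\text{ for all }X\in\mathcal X_2.$$

For unbounded $X$, the conditional expectation is the difference of those of $X^+$ and $X^-$, which are finite.

**Proof.** As in [16, Proposition 4.1], property (2.2) gives $\nu^i(A\cap B)=\int_B\mu^i_\omega(A)\,d\nu(\omega)$ for $A\in\mathcal F_2$ and $B\in\mathcal F_1$. Taking $A=\Omega$ identifies the marginal. Monotone convergence identifies the conditional expectations of $X^\pm$, and (4.2) completes the proof. □

**5. Compositions of risk mappings.** Multistage models are built by composition. For bounded costs, the class characterized in Theorem 4.1 is stable under this operation.

**Proposition 5.1.** *Let $\mathcal F_1\subset\mathcal F_2\subset\mathcal F_3$, with $\mathcal F_3$ standard, and let $\mathcal X_t$ be the space of bounded $\mathcal F_t$-measurable functions. Let $\rho':\mathcal X_3\to\mathcal X_2$ and $\rho:\mathcal X_2\to\mathcal X_1$ be lower semicontinuous conditional risk mappings satisfying (A4) with $\mathcal G=\mathcal F_2$ and $\mathcal G=\mathcal F_1$, respectively. Then $\rho\circ\rho'$ is a lower semicontinuous conditional risk mapping satisfying (A4) with $\mathcal G=\mathcal F_1$. In particular, it has a representation (4.2) with $\mathcal F_1$-measurable kernels.*

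**Proof.** Axioms (A1)–(A3) are immediate. Since $|\rho'(X)-\rho'(0)|\le\sup|X|$, the mapping $\rho'$ takes bounded jointly measurable families to bounded jointly measurable families. This gives (A4).

Let $(\kappa^j,\delta^j)$ represent $\rho'$ as in (4.2). For an $\mathcal F_2$-measurable $J:\Omega\to\mathbb N$ such that $\delta^{J(\omega)}(\omega)$ is bounded, put

$$[A_JX](\omega):=\langle\kappa_\omega^{J(\omega)},X\rangle-\delta^{J(\omega)}(\omega).$$

Then $A_JX\in\mathcal X_2$ and $A_JX\le\rho'(X)$. Given $X$ and $\varepsilon>0$, let $J(\omega)$ be the first index that attains $\rho'_\omega(X)$ within $\varepsilon$. Its penalty is bounded, and $A_JX\ge\rho'(X)-\varepsilon$. By (A2), (A3), and (2.1),

$$\rho_\omega(\rho'(X))=\sup_J\ \sup_{\mu\in\mathcal A(\omega)}\{\langle\mu,A_JX\rangle-\rho_\omega^*(\mu)\}.$$

Each term is the integral of $X$ against a probability measure, minus a constant. So the composition is lower semicontinuous, and Theorem 4.1 applies. □

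By backward induction, the same holds for any finite number of stages whose last sigma algebra is standard.

**6. Examples.** We examine the assumptions of Theorem 4.1 in turn. In Examples 6.1–6.4, $w=1$. Except in Example 6.3, $\mathcal F_1$ is trivial.

**Example 6.1** (Joint measurability). Let $\Omega=I$ with its Borel sets, and $\rho(X):=\sup_{x\in I}X(x)$. The space $\mathcal X_2$ is separable, and $\rho$ is a positively homogeneous, lower semicontinuous conditional risk mapping. Thus the hypotheses of [16, Theorem 4.1] hold. Given probability measures $\nu^i$, $i\in\mathbb N$, choose a point $x$ that is an atom of none of them. Then $\sup_i\nu^i(\{x\})=0$, while $\rho(\mathbb 1_{\{x\}})=1$.

**Example 6.2** (Lower semicontinuity). On the same space, let

$$c(X):=\inf\{a:\{X>a\}\text{ is meager}\}.$$

This functional satisfies (A1)–(A3) and is continuous along bounded increasing sequences. It satisfies (A4), because the parameters at which a Borel set has a meager section form a Borel set [11, Theorem 16.1]. Every probability measure $\mu$ on $I$ is carried by a meager Borel set $M$, and $c(n\mathbb 1_M)=0$ for all $n$. Hence $c$ has no minorant $\langle\mu,\cdot\rangle-\gamma$.

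**Example 6.3** (Representability at each point does not suffice). This example assumes the continuum hypothesis and uses a diagonal construction in the manner of Sierpiński. Let $\Omega=I^2$ with its Borel sets, and let $\mathcal F_1$ be generated by the first coordinate. Enumerate $I$ as $(x_\alpha)$, and the bounded Borel functions on $\Omega$ as $(X^\alpha)$, by the countable ordinals. For each $\alpha$, choose a countable set $N_\alpha\subset I$ such that

$$\sup_{y\in N_\alpha}X^\beta(x_\alpha,y)=c_{\alpha\beta}:=c(X^\beta(x_\alpha,\cdot))\quad\text{for all }\beta\le\alpha.$$

To do so, discard the countably many meager sets $\{X^\beta(x_\alpha,\cdot)>c_{\alpha\beta}\}$, and pick a remaining point in each nonmeager set $\{X^\beta(x_\alpha,\cdot)>c_{\alpha\beta}-1/n\}$.

Put $[\rho(X)](x_\alpha,y):=\sup_{y'\in N_\alpha}X(x_\alpha,y')$. This equals $c(X(x,\cdot))$ for all but countably many $x$, so it is Borel. Thus $\rho$ is a lower semicontinuous conditional risk mapping, and each $\rho_\omega$ is a countable supremum of expectations.

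Let $Q$ be any probability measure on $\Omega$ with atomless first marginal, and let a meager Borel set $M$ carry its second marginal. For $X=n\mathbb 1_{I\times M}$ we have $\mathbb E_Q[X\mid\mathcal F_1]=n$ and $\rho(X)=0$ almost surely. So no penalized conditional expectation with an atomless marginal lies below $\rho$, even almost surely.

**Example 6.4** (Separability). Let $\Omega$ be an uncountable power of $\{0,1\}$, with the product sigma algebra and the fair product measure $P$. The $P$-essential supremum $\rho$ is lower semicontinuous and satisfies (A1)–(A4). If $\langle\mu^i,\cdot\rangle-\gamma^i\le\rho$, then $\gamma^i\ge0$ and $\mu^i\ll P$. Countably many densities depend on only countably many coordinates. For any other coordinate $X$, the right side of (4.2) is at most $1/2$, while $\rho(X)=1$.

**Example 6.5** (The weight). The theorem does not extend to all separable paired spaces, even solid ones. Let $\Omega$ be the set of nonempty finite binary words, with all subsets measurable. For $a\in2^{\mathbb N}$, let $a|n$ be its initial word of length $n$, and $a^n$ that word with its last letter changed. Put

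$$\mu_a:=\sum_{n\ge1}2^{-n}\delta_{a|n},\qquad X_b:=\sum_{n\ge1}2^n\mathbb 1_{\{b^n\}}.$$

Then $\langle\mu_a,X_b\rangle$ is $1$ for $a\neq b$ and $0$ for $a=b$. Let $\mathcal X_2$ be the smallest solid linear space containing the constants and all $X_b$, paired with the measures that integrate all its elements. It is separable, since $\Omega$ is countable.

The risk function $\rho(X):=\sup_a\langle\mu_a,X\rangle$ is finite and lower semicontinuous. It preserves measurability of every Borel family $f(z,\cdot)\in\mathcal X_2$. Indeed, $a\mapsto\langle\mu_a,f(z,\cdot)\rangle$ is a pointwise limit of continuous functions. So the Borel set $\{(z,a):\langle\mu_a,f(z,\cdot)\rangle>t\}$ has $\sigma$-compact sections, and its projection is Borel by the Arsenin–Kunugui theorem [11, Theorem 18.18].

Suppose that $\langle\mu,\cdot\rangle-\gamma\le\rho$. By homogeneity, $\gamma\ge0$ and $\langle\mu,\cdot\rangle\le\rho$. Thus $\mu$ is nonnegative and satisfies every equation $\langle\mu,X\rangle=t$ that all $\mu_a$ satisfy. The numbers $p(u):=2^{|u|}\mu(\{u\})$ therefore obey $p(0)+p(1)=1$ and $p(u)=p(u0)+p(u1)$. They define a probability measure $p$ on $2^{\mathbb N}$, and $\langle\mu,X_b\rangle=1-p(\{b\})$.

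Given countably many such minorants, choose $b$ that is an atom of none of the associated measures. At $-X_b$ each minorant is at most $-1$, while $\rho(-X_b)=0$. Hence (4.2) fails.
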